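# Selective Prediction of Stationary Sequences with Minimax High-Probability Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner observes an unknown stationary process over an alphabet of $a$ letters. At one time of its choosing before a deadline $T$, it must announce the conditional distribution of the next letter. Nothing is assumed about mixing or memory. Earlier results at this level of generality are asymptotic. We determine, up to universal constants, the smallest total variation error that can be guaranteed with probability $1-\delta$ for small $\delta$. If the time is drawn independently of the data, the error is of order $\sqrt{\log a/(\delta\log^*T)}$, where $\log^*$ is the iterated logarithm. For $a\ge3$, a data-dependent stopping time does no better. For $a=2$, it improves the order to $1/(\delta\log^*T)$, which is again optimal.

## 1 Introduction

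Cover (1975) asked whether the conditional distribution of $Z_{t+1}$ given $Z_1,\dots,Z_t$ can be learned from one trajectory of an arbitrary stationary ergodic process. The answer depends on what is demanded of the learner. (i) The error cannot be made to vanish almost surely along all times (Bailey, 1976; Ryabko, 1988). (ii) It can be made to vanish in probability (Bailey, 1976; Ornstein, 1978). (iii) The cumulative divergence admits no universal sublinear rate (Shields, 1993). (iv) The error can be made to vanish almost surely if the learner chooses when to predict (Morvai, 2003).

None of these results tells a learner with a deadline what accuracy it can promise. We study this question under the weakest obligation, which is to make a single forecast by time $T$. It is the finite-horizon form of Problem 2 of Morvai and Weiss (2005). We ask whether a distribution-free guarantee exists, how it depends on the failure probability $\delta$, and whether it helps to look at the data before deciding when to predict.

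Our contributions are the following.

- We give a scheme that draws its prediction time in advance and has error $O(\sqrt{\log a/(\delta\log^*T)})$ with probability $1-\delta$ on every stationary process (Theorem 3).
- We give a scheme based on optimal stopping that has error $O(1/(\delta\log^*T))$ on every stationary binary process (Theorem 4).
- We prove matching lower bounds in $T$, $\delta$ and $a$ simultaneously (Theorem 5). Data-dependent stopping therefore changes the minimax order exactly when the alphabet is binary.

Section 2 discusses earlier work, and Section 3 compares our main result with the closest known one. Section 4 fixes definitions, Section 5 states the technical results, and Section 6 draws consequences. Section 7 lists limitations. Full proofs are in the appendices.

## 2 Related works

**Intermittent estimation.** Morvai (2003) introduced prediction along stopping times for general stationary processes. Morvai and Weiss (2003) obtained more frequent forecasts under a continuity assumption. They also showed that a universally consistent scheme cannot eventually predict at all times on every Markov chain (Morvai and Weiss, 2005). See Morvai and Weiss (2007) for a survey. The stopping times in these works need not meet any deadline.

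**Selective prediction.** Drucker (2013) and Qiao and Valiant (2019) predict the average of an arbitrary bounded sequence over a window selected by the learner. The optimal squared error is of order $1/\log T$. We borrow their device of choosing a scale at random. Our target, the conditional law of one letter given the whole history, is not a function of the realized sequence.

**Finite-sample bounds for stochastic sequences.** Merhav and Feder (1998) bound expected regret by the divergence between the true law and the learner's model. Frey, Manton and Zhu (2026) derive high-probability versions using Markov's and Pinsker's inequalities, a step we also use, and show that the resulting powers of $\delta$ cannot be improved for general mismatched predictors. Bounds for predicting a single letter are known under limits on memory or model complexity (Sharan et al., 2018; Han, Jana and Wu, 2023; Han, Jiang and Wu, 2024). Our Lemma 1 is an instance of the suffix-averaging reduction in the last two papers.

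**Techniques from other areas.** Telescoping a bounded potential over tower-spaced scales is the method behind regularity lemmas (Tao, 2006). Their lower bounds hide a small perturbation at every scale (Gowers, 1997; Fox and Lovász, 2017), and so does ours. Kohler and Walk (2013) use expert aggregation for optimal stopping of stationary data. The factor $\sqrt{\log a}$ appears in the maximal variation of martingales of distributions (Neyman, 2013), and tangential moves of an adversary appear in Abernethy et al. (2008).

We know of no earlier minimax bound for predicting the next letter over the class of all stationary processes.

## 3 The intermittent and the finite-horizon prediction problems

The closest earlier result is the following.

**Theorem 1** (Morvai, 2003). *There are stopping times $\lambda_1<\lambda_2<\cdots$ and forecasts made at these times whose errors tend to zero almost surely on every stationary ergodic binary process.*

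This controls neither the error of a given forecast nor the time by which it is made. Our main result controls both.

**Theorem 2.** *Let $a\ge2$, $T\ge2$ and $0<\delta\le10^{-4}$. Consider the smallest total variation error that one forecast, made by time $T$, can guarantee with probability $1-\delta$ on all stationary processes. Up to universal constant factors, it equals*

$$\min\Big\{1,\ \frac{1}{\delta\log^*T}\Big\}$$

*if $a=2$ and the prediction time may depend on the data. If $a\ge3$, or if the time must be independent of the data, it equals*

$$\min\Big\{1,\ \sqrt{\frac{\log a}{\delta\log^*T}}\Big\}.$$

*The same holds for the class of stationary ergodic processes.*

Theorem 2 follows directly from Theorems 3, 4 and 5 below.

## 4 Notations and technical statement of the prediction problem

Let $\mathcal Z$ be an alphabet of size $a\ge2$, and let $Z_1,Z_2,\dots$ be a stationary $\mathcal Z$-valued process with law $P$. Write $Z_i^t=(Z_i,\dots,Z_t)$ and $p_t=P(Z_{t+1}=\cdot\mid Z_1^t)$.

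We use $\|y-y'\|=\frac12\sum_b|y(b)-y'(b)|$ for total variation distance, $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, and $u$ for the uniform distribution on $\mathcal Z$. Logarithms are natural unless a base is shown. Put $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$ and $\log^*T=\min\{j:\mathrm{tow}(j)\ge T\}$.

**Problem 1** (Selective prediction with a deadline). The learner knows $\mathcal Z$ and $T$ and has a random seed $U$ independent of the process. Let $\mathcal F_t=\sigma(U,Z_1^t)$. A *scheme* consists of:

- an $(\mathcal F_t)$-stopping time $\tau\in\{1,\dots,T\}$;
- an $\mathcal F_\tau$-measurable distribution $q$ on $\mathcal Z$.

Its error is $v=\|q-p_\tau\|$. The scheme is *oblivious* if $\tau$ is a function of $U$ alone.

Probabilities and expectations are taken over both the process and the seed.

Our upper bounds use two monotone quantities. The first is the conditional entropy $h_t=H(Z_{t+1}\mid Z_1^t)$, which is nonincreasing and lies in $[0,\log a]$. For the second, fix $f:\mathcal Z\to[0,1]$ and set

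$$G_t=\mathbb E[f(Z_{t+1})\mid Z_1^t],\qquad V_n=\max_{\sigma}\mathbb E f(Z_{\sigma+1}),$$

where $\sigma$ ranges over the stopping times of the process with values in $\{1,\dots,n\}$. The optimal stopping value $V_n$ is nondecreasing and lies in $[0,1]$.

## 5 Results for the finite-horizon prediction problem

We begin by comparing two exponentially separated scales.

**Lemma 1.** *Let $l\ge4$ and $N=a^{4l}$. There is a forecast $q=q(Z_1^N)$ such that, for every stationary process,*

$$\mathbb E D(p_N\|q)\le h_l-h_N+2a^{1-l}.$$

The proof is in Appendix A. About $\log^*T$ such pairs of scales fit below $T$, and their entropy differences telescope. Choosing one pair at random gives the first bound.

**Theorem 3.** *For every $T\ge2$, there is an oblivious scheme with $\mathbb Ev^2\le14\log_2a/\log^*T$ for every stationary process. In particular, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

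$$v\le\sqrt{\frac{14\log_2a}{\delta\log^*T}}.$$

Entropy controls only the square of the error. The next lemma bounds the error itself by an increment of $V$.

**Lemma 2.** *Let $l\ge4$, $N=a^{4l}$ and $f:\mathcal Z\to[0,1]$. There are a stopping time $\tau\le N$ and an $\mathcal F_\tau$-measurable estimate $\hat G\in[0,1]$ such that, for every stationary process,*

$$\mathbb E|\hat G-G_\tau|\le4(V_N-V_l)+2a^{-l/2}.$$

The learner repeatedly tries to stop just before a large value of $f$, and it learns to do so as well as the best rule with horizon $l$. If horizon $N$ offers little further gain, then at the selected times $G_t$ is close to its Snell envelope, the smallest supermartingale above it. A bounded supermartingale is nearly constant over most short stretches. The outcomes at the previous selected times therefore estimate the current value. Appendix B gives the details.

**Theorem 4.** *For every $T\ge2$ and $f:\mathcal Z\to[0,1]$, there are a stopping time $\tau\le T$ and an $\mathcal F_\tau$-measurable $\hat G\in[0,1]$ with $\mathbb E|\hat G-G_\tau|\le14\log_2a/\log^*T$ for every stationary process. In particular, for $a=2$ there is a scheme that satisfies, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

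$$v\le\frac{14}{\delta\log^*T}.$$

Theorems 3 and 4 are proved in Appendix C. Neither scheme needs to know $\delta$. Their tail bounds come from Markov's inequality, and the following impossibility result shows that no other scheme improves them by more than a constant.

**Theorem 5.** *There is a universal $c>0$ with the following property. Let $a\ge2$, $T\ge2$ and $0<\delta\le10^{-4}$. For every scheme, there is a stationary finite-order Markov chain with positive transition probabilities on which $\mathbb P(v>\varepsilon)>\delta$, where*

1. *$\varepsilon=c\min\{1,(\delta\log^*T)^{-1}\}$ if $a=2$;*
2. *$\varepsilon=c\min\{1,(\delta\log^*T)^{-1/2}\}$ if $a=2$ and the scheme is oblivious;*
3. *$\varepsilon=c\min\{1,(\log a)^{1/2}(\delta\log^*T)^{-1/2}\}$ if $a\ge3$.*

For any process, the conditional law of the next letter is a martingale as more of the past is revealed. Appendix D builds a random stationary process from prescribed martingale steps, one per scale, so that the learner almost always faces a step about which the data say nothing.

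Appendix E chooses the steps. Each must jump by about $\varepsilon$ with probability about $\delta$. Against a stopping time, this is needed at every reachable state, because the learner can wait for a favorable one. On a line, such a step at an endpoint enlarges the reachable set by order $\delta\varepsilon$. In higher dimensions the jump can be tangential, and a dilation by $1+O(\delta\varepsilon^2/\log a)$ suffices. This accounts for the two rates.

## 6 Applying the results to sample complexity and decisions

Taking $\delta=10^{-4}$ in Theorem 5 gives lower bounds on $\mathbb Ev$ that match Theorems 3 and 4. Solving for $T$ gives the shortest horizon at which a sufficiently small error $\varepsilon$ can be guaranteed with probability $1-\delta$. This horizon is a tower of twos, and its height is determined up to constants.

| Setting | Expected error | Error with probability $1-\delta$ | Tower height |
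|---|---|---|---|
| Oblivious, $a\ge2$ | $\sqrt{\log a/\log^*T}$ | $\sqrt{\log a/(\delta\log^*T)}$ | $\log a/(\varepsilon^2\delta)$ |
| Stopping time, $a\ge3$ | $\sqrt{\log a/\log^*T}$ | $\sqrt{\log a/(\delta\log^*T)}$ | $\log a/(\varepsilon^2\delta)$ |
| Stopping time, $a=2$ | $1/\log^*T$ | $1/(\delta\log^*T)$ | $1/(\varepsilon\delta)$ |

*Table 1: Minimax orders over all stationary processes, for $\delta\le10^{-4}$. Errors are truncated at 1.*

The upper bounds also apply to decisions. For a loss with values in $[0,M]$, the expected loss of any action under $q$ is within $Mv$ of its expected loss under $p_\tau$. A Bayes action for $q$ therefore has conditional excess loss at most $2Mv$ (Merhav and Feder, 1998). One forecast thus serves all bounded losses on the same event of probability $1-\delta$.

## 7 Limitations and future research directions

The horizons in Table 1 are far beyond practical use. Theorem 5 shows that this is unavoidable when only stationarity is assumed. We have not optimized the constants or the range of $\delta$, and our schemes usually predict long before the deadline.

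Both schemes use a random seed. We do not know whether a deterministic stopping rule can attain the same orders. It would also be useful to know whether the quadratic gain from stopping persists under weak quantitative mixing assumptions, where the horizons can be much shorter.

## A Proof of Lemma 1

For a word $x$ of length at least $l$, let $w$ be its suffix of length $l$, and let $n_{wb}(x)$ count the occurrences of $wb$ in $x$. The add-one rule of order $l$ is

$$\lambda(b\mid x)=\frac{n_{wb}(x)+1}{\sum_{b'}n_{wb'}(x)+a}.$$

Apply it successively to predict $Z_{l+1},\dots,Z_{N+1}$. Suppose a context $w$ is used $n\le N$ times and is followed $n_b$ times by $b$. The product of the probabilities assigned at these times is

$$\binom{n+a-1}{a-1}^{-1}\frac{\prod_bn_b!}{n!}\ \ge\ (N+1)^{-a}\prod_by(b)^{n_b}$$

for every distribution $y$, because a multinomial probability is at most 1. Take $y=P(\cdot\mid w)$ and multiply over the $a^l$ contexts. Taking logarithms and expectations gives

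$$\sum_{m=l}^N\mathbb E[-\log\lambda(Z_{m+1}\mid Z_1^m)]\le(N-l+1)h_l+a^{l+1}\log(N+1).\tag{1}$$

Define

$$q=\frac1{N-l+1}\sum_{m=l}^N\lambda(\cdot\mid Z_{N-m+1}^N).$$

By convexity of $-\log$, stationarity and (1),

$$\mathbb E[-\log q(Z_{N+1})]\le h_l+\frac{a^{l+1}\log(N+1)}{N-l+1}\le h_l+2a^{1-l}.$$

The last step uses $\log(N+1)\le\sqrt N$ and $N-l+1\ge N/2$. The left-hand side equals $h_N+\mathbb ED(p_N\|q)$. ∎

## B Proof of Lemma 2

**Learning to stop.** Put $K=a^{3l}$ and $m=a^l$. Divide the first $K(l+1)\le N$ observations into $K$ blocks of length $l+1$.

A *rule* is a deterministic stopping rule that reads one block and stops at a position in $\{1,\dots,l\}$. Its payoff is $f$ of the next letter, which belongs to the same block. A rule is specified by the words of length less than $l$ at which it stops, so there are at most $2^{a^l}$ rules. The payoffs of all rules are known at the end of the block.

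We use the following bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $n$ experts and any fixed sequence of $K$ payoff vectors in $[0,1]^n$, drawing experts by exponential weights yields an expected total payoff at most $\sqrt{(K/2)\log n}$ below that of the best expert.

Before each block, draw a rule by exponential weights. Let $\sigma_k$ be the absolute time at which the rule for block $k$ stops, and put $O_k=f(Z_{\sigma_k+1})$. The $\sigma_k$ are $(\mathcal F_t)$-stopping times with $\sigma_1<\dots<\sigma_K\le N$. By stationarity, a rule attaining $V_l$ has expected payoff $V_l$ in every block. The process is independent of the seed, so the regret bound applies conditionally on the process and gives

$$\frac1K\sum_{k=1}^K\mathbb EO_k\ge V_l-a^{-l}.\tag{2}$$

**The scheme.** Draw $k$ uniformly from $\{m+1,\dots,K\}$, independently of everything else. Stop at $\tau=\sigma_k$ and output

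$$\hat G=\frac1m\sum_{i=1}^mO_{k-i}.$$

**Comparison with the Snell envelope.** For the analysis only, define

$$S_N=G_N,\qquad S_t=\max\{G_t,\mathbb E[S_{t+1}\mid Z_1^t]\}\quad(t<N).$$

Then $S$ is a $[0,1]$-valued $(\mathcal F_t)$-supermartingale with $S_t\ge G_t$. Backward induction gives $\mathbb ES_1=V_N$.

Put $Y_k=G_{\sigma_k}$, $W_k=S_{\sigma_k}$ and $\Delta_k=W_k-Y_k\ge0$. We have $Y_k=\mathbb E[O_k\mid\mathcal F_{\sigma_k}]$. By optional sampling, $(W_k)$ is a supermartingale and $\mathbb EW_k\le V_N$. Hence (2) implies

$$\frac1K\sum_{k=1}^K\mathbb E\Delta_k\le\Gamma:=V_N-V_l+a^{-l}.\tag{3}$$

For each $k>m$,

$$Y_k-\frac1m\sum_{i=1}^mO_{k-i}=-\Delta_k+\frac1m\sum_{i=1}^m\Delta_{k-i}+\frac1m\sum_{i=1}^m(W_k-W_{k-i})+\frac1m\sum_{i=1}^m(Y_{k-i}-O_{k-i}).$$

We bound the expected absolute value of each of the four terms, averaged over $k\in\{m+1,\dots,K\}$.

By (3) and $K/(K-m)\le2$, the first two terms contribute at most $2\Gamma$ each.

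For the third, $Q_k=1-W_k$ is a nonnegative submartingale. With $e_k=\mathbb EQ_k^2\in[0,1]$, we have for $k'<k$

$$\mathbb E(W_k-W_{k'})^2=e_k-e_{k'}-2\mathbb E[Q_{k'}(Q_k-Q_{k'})]\le e_k-e_{k'}.$$

In particular, $e_k$ is nondecreasing, and $\mathbb E(W_k-W_{k-i})^2\le e_k-e_{k-m}$ for $i\le m$. Since $\sum_{k=m+1}^K(e_k-e_{k-m})\le m$, the Cauchy–Schwarz inequality bounds the contribution by $\sqrt{m/(K-m)}\le\sqrt2\,a^{-l}$.

For the fourth, $O_k$ is $\mathcal F_{\sigma_{k+1}}$-measurable. The variables $O_k-Y_k$ are therefore martingale differences with variance at most $1/4$, and this term contributes at most $1/(2\sqrt m)$.

Adding up,

$$\mathbb E|\hat G-G_\tau|\le4(V_N-V_l)+(4+\sqrt2)a^{-l}+\tfrac12a^{-l/2}.$$

The lemma follows because $a^{-l}\le a^{-l/2}/4$ for $l\ge4$. ∎

## C Proofs of Theorems 3 and 4

If $\log^*T<14\log_2a$, both expectation bounds are trivial, so assume otherwise. Let $n_0=4$ and $n_j=a^{4n_{j-1}}$, and let $J$ be the largest index with $n_J\le T$.

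Put $b=4\log_2a$ and $m_j=2bn_j$. Since $2b\le2^b\le2^{m_j/2}$, we have $m_{j+1}=2b\,2^{m_j/2}\le2^{m_j}$. Using $T<m_{J+1}$ and $\log^*x\le1+\log_2x$, we obtain

$$\log^*T\le J+1+\log^*(32\log_2a)\le J+7\log_2a.$$

Thus $J\ge\frac12\log^*T$.

Draw $j$ uniformly from $\{1,\dots,J\}$ and set $(l,N)=(n_{j-1},n_j)$. For Theorem 3, predict at time $N$ as in Lemma 1. Telescoping and Pinsker's inequality give

$$\mathbb Ev^2\le\frac1{2J}\Big(\log a+\sum_{j=1}^J2a^{1-n_{j-1}}\Big)\le\frac{1+\log a}{2J}\le\frac{14\log_2a}{\log^*T}.$$

For Theorem 4, use Lemma 2 instead:

$$\mathbb E|\hat G-G_\tau|\le\frac1J\Big(4+\sum_{j=1}^J2a^{-n_{j-1}/2}\Big)\le\frac5J\le\frac{10}{\log^*T}.$$

For $\mathcal Z=\{0,1\}$, take $f(b)=b$ and $q(1)=\hat G$, so that $v=|\hat G-G_\tau|$. Markov's inequality gives both tail bounds. ∎

## D From martingale steps to stationary processes

Fix $T\ge2$ and $0<\delta\le10^{-4}$. From here on, put

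$$J=\log^*T,\qquad L_1=256,\qquad L_{j+1}=2^{L_j/4},\qquad\eta_j=5\delta+(2/3)^{L_j}.$$

Then $\eta_j\le10^{-3}$. Also $L_{j+1}/8\ge2^{L_j/8}$, so $L_J\ge\mathrm{tow}(J)\ge T$.

A *ladder of step $s>0$* has two ingredients:

- closed convex sets $C_0\subseteq\dots\subseteq C_J$ of distributions on $\mathcal Z$, with $u\in C_0$;
- for each $1\le j\le J$ and $y\in C_{j-1}$, a law $\mu_{j,y}$ on $C_j$ with mean $y$ and at most three atoms, depending measurably on $y$.

We call $(j,y)$ *hard* if $\mu_{j,y}$ has two atoms at distance at least $s$, each of mass at least $\eta_j$. A ladder must satisfy the following conditions.

- **(L1)** All entries of all $y\in C_J$ lie in an interval $[\alpha,\beta]$ with $\alpha>0$, $\beta\le17/32$ and $\beta^2\le2\alpha/3$.
- **(L2)** $\int\|y'-y\|\,\mu_{j,y}(dy')\le s/8$ for all $j$ and $y$.
- **(L3)** The pair $(1,u)$ is hard, and all entries of the atoms of $\mu_{1,u}$ lie within $1/(2000a)$ of $1/a$.

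For $a=2$, we identify a distribution $y$ with the number $y(1)-\frac12$. Then $u=0$ and $\|y-y'\|=|y-y'|$.

**Lemma 3.** *Fix a ladder of step $s$ and a scheme, and assume one of the following.*

*(i) Every pair $(j,y)$ is hard.*

*(ii) The alphabet is binary, the scheme is oblivious, every $(j,y)$ with $|y|\le1/64$ is hard, and $\sum_j\sup_y\operatorname{Var}(\mu_{j,y})\le2^{-15}$.*

*Then $\mathbb P(v>s/4)>\delta$ on some stationary finite-order Markov chain with positive transition probabilities.*

*Proof.* We construct a random process, verify its stationarity, identify what the data reveal about it, and then bound the error.

**Construction.** A *key* is a word of length $L_j-1$ for some $j\le J$. Give every key $k$ an independent variable $\omega_k$, uniform on $[0,1)$.

For fixed $\omega$, we define a distribution $g(x)$ on $\mathcal Z$ and a number $p(x)>0$ for every word $x$, by induction on the length $|x|$. We set

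$$p(\emptyset)=1,\qquad p(xb)=p(x)\,g(x)(b),$$

and define $g$ as follows.

1. If $|x|\le L_1$, let $g(x)=u$.
2. If $L_j<|x|\le2L_j$ for some $j\le J$, let $w$ be the suffix of $x$ of length $L_j$. Let $g(x)$ be the average of the function $\varphi_w$ over the interval $I(x)$, both defined below.
3. Otherwise, take the largest $j\le J$ with $2L_j<|x|$, and let $g(x)$ be the value of $g$ at the suffix of length $2L_j$.

For $|w|=L_j$, induction and convexity give $g(w)\in C_{j-1}$. Let $\psi_w$ be the step function on $[0,1)$ that takes each atom of $\mu_{j,g(w)}$, in lexicographic order, on one interval whose length is the mass of that atom. Let $k$ be the key obtained by deleting the first letter of $w$, and set

$$\varphi_w(\xi)=\psi_w(\xi+\omega_k\bmod1).$$

The intervals are those of arithmetic coding, applied to the earlier letters. Start with $I(w)=[0,1)$. For $L_j\le|x|<2L_j$, split $I(x)$ into consecutive intervals $I(bx)$, $b\in\mathcal Z$, with lengths proportional to $p(bx)$.

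**Stationarity.** We show by induction on $|x|$ that

$$\sum_bp(bx)=p(x).\tag{4}$$

This holds for the empty word. If it holds for $x$, then

$$\sum_bp(bx)\,g(bx)=p(x)\,g(x).\tag{5}$$

To see this, suppose first that $L_j\le|x|<2L_j$ for some $j\le J$. Then $g(x)$ is the average of $\varphi_w$ over $I(x)$. This includes $x=w$, because $\varphi_w$ has mean $g(w)$. So (5) is the decomposition of this average over the subintervals. For every other length, $g(bx)=g(x)$ and (5) follows from (4). Evaluating (5) at a letter $b'$ gives (4) for $xb'$, which completes the induction.

Thus $p$ defines a stationary law $P_\omega$ with $p_t=g(Z_1^t)$. It is a Markov chain of order $2L_J$ with positive transition probabilities.

By (4), the length of $I(x)$ is $p(x)/p(w)$. For $|x|=2L_j$, condition (L1) gives

$$|I(x)|\le\beta^{2L_j}\alpha^{-L_j}\le(2/3)^{L_j}.\tag{6}$$

Let $\mathbb Q$ be the joint law of $\omega$, a process drawn from $P_\omega$, and an independent seed $U$.

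**Locality.** For a word $x$ of length $t$, we claim:

- $p(x)$, and $I(x)$ when it is defined, depend only on the $\omega_k$ whose key occurs in $x_2^{t-1}$;
- $g(x)$ depends only on the $\omega_k$ whose key occurs in $x_2^t$.

We use induction on $t$. The number $p(x)$ is determined by $g$ on proper prefixes of $x$, which proves the claim for $p$. The interval $I(x)$ is determined by numbers $p(bx')$, where $b$ is any letter and $x'$ is a proper suffix of $x$. Deleting the first and last letters of $bx'$ leaves a subword of $x_2^{t-1}$, which proves the claim for $I$. Finally, $g(x)$ is determined by its value at a shorter suffix, by $I(x)$, and by the variable of one key that is a suffix of $x_2^t$.

**Fresh histories.** Every $t$ with $512\le t\le T$ lies in $[2L_j,2L_{j+1})$ for a unique $j<J$. For a word $x$ of this length, let $k$, $w$ and $\tilde x$ be its suffixes of lengths $L_j-1$, $L_j$ and $2L_j$. Call $x$ *fresh* if $k$ occurs in $x$ only as the suffix. Call $x$ *hard* if $(j,g(w))$ is hard.

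Under any $P_\omega$, two given windows of length $L_j-1$ agree with probability at most $\beta^{L_j-1}$, even if they overlap. This follows by revealing the letters of the later window one at a time. The first $2L_{j+1}$ letters contain at most $2\cdot2^{L_j/2}$ pairs of windows. Hence

$$\mathbb Q(\tau\ge512,\ Z_1^\tau\text{ is not fresh})\le\sum_j2\cdot2^{L_j/2}(17/32)^{L_j-1}\le\sum_j4(0.76)^{L_j}<\tfrac18.\tag{7}$$

**The error at a fresh and hard history.** Fix a fresh $x$ of length $t$. If $t>L_{j+1}$, let $k'$ and $w'$ be its suffixes of lengths $L_{j+1}-1$ and $L_{j+1}$. Since $k'$ ends with $k$, it also occurs only as a suffix. If $t\le L_{j+1}$, ignore all mentions of $k'$.

Condition on $Z_1^t=x$, on $U$, and on all variables other than $\omega_k$ and $\omega_{k'}$. By locality, the likelihood $p(x)$ does not depend on these two variables, so they remain independent and uniform. The conditioning determines $g(w)$, the interval $I(\tilde x)$, whether $\tau=t$, and the forecast $q$ in that case.

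Suppose that $\tau=t$ and $x$ is hard. One of the two separated atoms of $\mu_{j,g(w)}$, say $y$, satisfies $\|y-q\|\ge s/2$. By (6), with probability at least $\eta_j-(2/3)^{L_j}=5\delta$ over $\omega_k$, the function $\varphi_w$ equals $y$ throughout $I(\tilde x)$. On this event $g(\tilde x)=y$.

If $t\le L_{j+1}$, it follows that $g(x)=y$. Otherwise $g(w')=y$, and $g(x)$ is the average of $\varphi_{w'}$ over $I(x)$. This interval does not depend on $\omega_{k'}$. For each fixed $\xi$, the value $\varphi_{w'}(\xi)$ has law $\mu_{j+1,y}$ as $\omega_{k'}$ varies. Convexity and (L2) show that $\|g(x)-y\|$ has conditional mean at most $s/8$. It is therefore smaller than $s/4$ with probability at least $1/2$.

In both cases, $v>s/4$ with conditional probability at least $5\delta/2$. Consequently,

$$\mathbb Q(v>s/4)\ge\tfrac{5\delta}2\,\mathbb Q(\tau\ge512,\ Z_1^\tau\text{ is fresh and hard}).\tag{8}$$

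**Hard histories.** We claim that

$$\mathbb Q(\tau\ge512,\ Z_1^\tau\text{ is not hard})\le\tfrac18.\tag{9}$$

Under (i), this event is empty. Under (ii), fix $\omega$ and a word $w$ of length $L_i$. The intervals of the words $x$ of length $2L_i$ that end with $w$ partition $[0,1)$. Summing over these words, Jensen's inequality gives

$$\sum_x\frac{p(x)}{p(w)}\,g(x)^2\le\int_0^1\varphi_w^2=g(w)^2+\operatorname{Var}(\mu_{i,g(w)}).$$

By stationarity and induction over the scales, $\sum_{|w|=L_j}p(w)g(w)^2\le2^{-15}$ for every $j\le J$. At any fixed time $t\in[512,T]$, Chebyshev's inequality thus bounds the probability of a history that is not hard by $64^2\cdot2^{-15}=1/8$. An oblivious $\tau$ is independent of $\omega$ and the process, so (9) follows.

**Conclusion for late predictions.** Suppose that $\mathbb Q(\tau<512)<1/4$. Then (7), (8) and (9) give

$$\mathbb Q(v>s/4)\ge\tfrac{5\delta}2\big(\tfrac34-\tfrac18-\tfrac18\big)>\delta.$$

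Some $P_\omega$ therefore has the required property.

**Conclusion for early predictions.** Suppose instead that $\mathbb Q(\tau<512)\ge1/4$. Let $P^+$ and $P^-$ be the i.i.d. laws whose marginals are the two separated atoms of $\mu_{1,u}$.

On words shorter than 512, every value of $g$ is a convex combination of the atoms of $\mu_{1,u}$. By (L3), for $|x|<512$ and every $\omega$,

$$\min\{P^+(x),P^-(x)\}\ge\Big(\frac{1999}{2001}\Big)^{512}p(x)\ge\tfrac12p(x).$$

Every forecast is at distance at least $s/2$ from one of the two marginals. Summing over the words at which the scheme stops and integrating over $U$ gives

$$P^+(v\ge s/2)+P^-(v\ge s/2)\ge\tfrac12\,\mathbb Q(\tau<512)\ge\tfrac18.$$

One of the two probabilities is at least $1/16>\delta$. ∎

## E Proof of Theorem 5

We construct one ladder for each part of the theorem. Put $A=\sum_{j=1}^J\eta_j$, so that

$$A\le5\delta J+1\le6\max\{1,\delta\log^*T\}.\tag{10}$$

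**Part 1: binary alphabet, arbitrary schemes.** Let

$$s=\min\Big\{\frac1{4000},\frac1{64A}\Big\},\qquad r_j=\frac1{64}+s\sum_{i\le j}\eta_i,\qquad C_j=[-r_j,r_j].$$

For $y\in C_{j-1}$ with $y\ge0$, let $\mu_{j,y}$ put mass $1-\eta_j$ on $y+\eta_js$ and mass $\eta_j$ on $y-(1-\eta_j)s$. For $y<0$, use the mirror image. The mean is $y$, both atoms lie in $C_j$, and their distance is $s$. Hence every pair is hard.

Since $r_J\le1/32$, condition (L1) holds with $\alpha=15/32$ and $\beta=17/32$. The mean displacement is at most $2\eta_js$, which gives (L2). Condition (L3) follows from $s\le1/4000$. Lemma 3(i) and (10) prove part 1.

**Part 2: binary alphabet, oblivious schemes.** Let

$$s=\min\Big\{\frac1{4000},\frac1{256\sqrt A}\Big\},\qquad C_j=\Big[-\frac1{32},\frac1{32}\Big].$$

If $|y|\le1/64$, let $\mu_{j,y}$ put mass $\eta_j$ on each of $y\pm s$ and the remaining mass on $y$. Otherwise let it be the point mass at $y$. Conditions (L1)–(L3) hold as before, and the suprema of the variances sum to $2s^2A\le2^{-15}$. Lemma 3(ii) and (10) prove part 2.

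**Part 3: at least three letters.** Put

$$R=\frac{\log a}{1000},\qquad\theta=\min\Big\{\frac1{2000},\sqrt{\frac R{8A}}\Big\},\qquad\kappa=\frac{\theta^2}R,\qquad s=\frac\theta{160}.$$

Since $\theta\le R$, we have $\kappa\le\theta$. Let $B$ be the closed convex set of distributions $z$ with

$$D(z\|u)\le R,\qquad\max_bz(b)\le2a^{-1/2}.$$

*Tangential moves inside $B$.* For $z\in B$, let $z'=(1-\kappa)z+\kappa u$. Then $z'\in B$, its entries are positive, and $D(z'\|u)\le(1-\kappa)R$ by convexity.

Let $F=\{b:z'(b)>a^{-1/2}\}$. Consider the polytope of vectors $\gamma\in[-1,1]^{\mathcal Z}$ that vanish on $F$ and satisfy

$$\sum_bz'(b)\gamma(b)=0,\qquad\sum_bz'(b)\gamma(b)\log\frac{z'(b)}{u(b)}=0.\tag{11}$$

It contains 0. Let $\gamma$ be its lexicographically smallest point, which is a vertex and a measurable function of $z$. Because (11) has two equations, $|\gamma(b)|=1$ outside a set $E$ consisting of $F$ and at most two further letters.

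Define $z^\pm(b)=z'(b)(1\pm\theta\gamma(b))$. By (11), these are distributions. Bounding the divergence by the $\chi^2$-divergence, we also get

$$D(z^\pm\|u)=D(z^\pm\|z')+D(z'\|u)\le\theta^2+(1-\kappa)R=R.$$

Only entries of size at most $a^{-1/2}$ have changed, each by a factor of at most 2. Thus $z^\pm\in B$.

*Size of the moves.* We claim that $z'(E)\le4/5$.

If $a\le100$, Pinsker's inequality gives $d:=\|z'-u\|\le\sqrt{R/2}<0.05$. From $z'(F)\ge\sqrt a\,u(F)$ we get $u(F)\le d/(\sqrt3-1)\le1.4d$. Therefore

$$z'(E)\le u(E)+d\le\tfrac23+2.4d<\tfrac45.$$

If $a>100$, then $u(E)\le a^{-1/2}+2/a\le a^{-1/4}$. For nonempty $E$, data processing gives $R\ge z'(E)\log(1/u(E))-\log2$. Therefore

$$z'(E)\le\frac{4(R+\log2)}{\log a}<\tfrac45.$$

This proves the claim, and hence

$$\|z^+-z^-\|=\theta\sum_bz'(b)|\gamma(b)|\ge\theta/5.\tag{12}$$

*The ladder.* Set

$$\kappa_j=\frac{2\eta_j\kappa}{1-2\eta_j},\qquad\rho_0=\frac1{32},\qquad\rho_j=(1+\kappa_j)\rho_{j-1},\qquad C_j=u+\rho_j(B-u).$$

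These sets are nested because $B$ is convex and contains $u$. Since $\sum_j\kappa_j\le4\kappa A\le1/2$, we have $\rho_J\le1/16$.

For $y=u+\rho_{j-1}(z-u)$ with $z\in B$, let $\mu_{j,y}$ put

- mass $\eta_j$ on each of $y^\pm=u+\rho_{j-1}(z^\pm-u)$;
- mass $1-2\eta_j$ on $y^0=u+\rho_j(z-u)$.

All three atoms lie in $C_j$. Their mean is $y$, because $2\eta_j(1-\kappa)+(1-2\eta_j)(1+\kappa_j)=1$. By (12), $\|y^+-y^-\|\ge\theta/160=s$, so every pair is hard.

*Verification of the conditions.* For (L1), take $\alpha=15/(16a)$ and $\beta=\alpha+1/(8\sqrt a)$. For $a\ge3$, we have $\beta<0.39$ and

$$\frac{\beta^2}\alpha=\frac{16}{15}\Big(\frac{15}{16\sqrt a}+\frac18\Big)^2<\frac12.$$

For (L2), note that $\|y^\pm-y\|\le\rho_{j-1}(\kappa+\theta/2)$ and $\|y^0-y\|\le\rho_{j-1}\kappa_j$. The mean displacement is therefore at most

$$\rho_{j-1}\eta_j(4\kappa+\theta)\le\tfrac5{16}\eta_j\theta=50\eta_js\le s/8.$$

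For (L3), the choice $y=u$ gives $z=z'=u$. The atoms are then $u$ and $u\cdot(1\pm\rho_0\theta\gamma)$, whose entries lie within $1/(2000a)$ of $1/a$.

Lemma 3(i) now applies. By (10), $s/4$ is at least a universal multiple of $\min\{1,\sqrt{\log a/(\delta\log^*T)}\}$, which proves part 3. ∎
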